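# Mixtures of Many Autoregressions of Unequal Orders Can Have a Stationarity Boundary of Positive Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a mixture of Gaussian autoregressions with logit weights, the MixAR model of Zeevi, Meir and Adler, has a stationary distribution. One would like a criterion that is sharp apart from a null set of boundary cases. We show that, in general, no criterion of the usual kind achieves this. Take three lags and a sufficiently large number of components, one of order two and the rest of order three. Then the space of slope parameters contains a ball in which the explosive models include an open dense set, while geometrically ergodic models with finite variance fill at least 99% of the volume.

It follows that every sufficient condition for stationarity that is open in the parameters, or is a countable union of finite systems of analytic inequalities, misses almost all the stationary models in this ball. No test of explosiveness, even a sequential one, has power above its level there.

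KEY WORDS: Mixtures of autoregressions, mixtures of experts, threshold models, geometric ergodicity, transience, stationarity region.

AMS Subject Classifications: Primary 62M10, 60J05; Secondary 60G10.

## 1 Introduction

A MixAR process, in the sense of Zeevi, Meir and Adler [21], is a time series that draws one of $m$ autoregressions at each step, with probabilities depending on its last $d$ values. Writing $\mathbb X_t=(X_t,\dots,X_{t-d+1})^T$, it satisfies

$$X_{t+1}=\boldsymbol\theta_{J_t}^T\mathbb X_t+\theta_{J_t,0}+\sigma_{J_t}\varepsilon_{t+1},\tag{1.1}$$

where, given the past, $J_t=j$ with probability $g_j(\mathbb X_t)$. Constant weights give the mixture autoregressions of [20], and indicator weights give threshold models [19].

The first question about such a model is whether it is stationary. For $d=1$, the condition in [21] consists of three inequalities on the slopes of the two components that dominate at $\pm\infty$. For first order threshold models the same inequalities are also necessary, apart from boundary cases [6]. For $d>1$, the authors of [21] gave a sufficient condition and suspected that it was too strong. Better conditions have been found since, and the natural goal is one that is sharp outside a set of parameters of measure zero.

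We show that the boundary cases need not have measure zero. With three lags, there is a ball of parameters in which nearly all models, by volume, are geometrically ergodic, and yet every model can be made explosive by an arbitrarily small change of its coefficients. In this ball stationarity is the typical behaviour, but it cannot be certified from coefficients known to finite precision, or from data.

The result has two restrictions. One component has order two while the others have order three, and the number of components is very large. We do not know whether it holds when all orders are equal, when $m$ is small, or when $d=2$.

Section 2 specifies the model and reviews earlier work. Section 3 states the main theorem and its consequence for stationarity criteria, and Section 4 treats testing. Section 5 describes the models that exhibit the phenomenon. The proofs are in the Appendix.

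## 2 The model

As in [21], the $\varepsilon_t$ are independent standard Normal variables, each independent of the past and of the current choice of component. The weights are

$$g_j(\mathbf x)=\frac{\exp(\mathbf a_j^T\mathbf x+b_j)}{\sum_{k=1}^m\exp(\mathbf a_k^T\mathbf x+b_k)}.\tag{2.1}$$

We take $d=3$ and component orders $(3,\dots,3,2)$, so the only constraint on the coefficients is $\boldsymbol\theta_m(3)=0$. Giving each component its own order is customary for threshold and mixture models [19, 20], and is allowed for in [21, §2].

We call $\vartheta=(\boldsymbol\theta_j,\mathbf a_j)_{j\le m}\in\mathbb R^{6m-1}$ the *slopes*. The *secondary parameters* are the intercepts $\theta_{j,0},b_j$ and the scales $\sigma_j>0$. Lebesgue measure is denoted by $\lambda$, and the transition kernel of $\mathbb X_t$ by $P$.

The model is *geometrically ergodic* if there are a probability measure $\pi$ and $\rho<1$ with $\|P^n(\mathbf x,\cdot)-\pi\|_{TV}=O(\rho^n)$ for every $\mathbf x$. It is *explosive* if $|\mathbb X_t|\to\infty$ almost surely from every starting point. An explosive model has no stationary distribution.

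Most stability conditions for higher order switching models bound a joint spectral radius or a refinement of it [10, 14, 15]. Sharper results are available when the regimes are visited cyclically at large amplitudes [4], or when the noise grows with the state [8]. It is also known that noise can stabilise a model whose deterministic skeleton is unstable [7]. On the negative side, stability of deterministic piecewise linear systems is undecidable [2]. That theorem rests on exactly specified instances, and so leaves room for a simple criterion that is correct almost everywhere.

The closest results that we know concern products of matrices, some of which are singular. There the Lyapunov exponent [9, 11] and the lower spectral radius [17] can be discontinuous on sets of positive measure. Those discontinuities are downward, so they favour stability. Indeed, with constant weights, stationarity is equivalent to negativity of the top Lyapunov exponent [5]. This exponent is upper semicontinuous, so the stationarity region is open. The behaviour found below therefore requires weights that depend on the state.

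## 3 Stationarity and explosion

Our main result is the following.

**Theorem 3.1** *There is an integer $m_0$ with the following property. Let $m\ge m_0$, $K\ge1$ and $\delta\in(0,1)$, and consider the model (1.1), (2.1) with three lags and orders $(3,\dots,3,2)$. There are an open ball $U\subset\mathbb R^{6m-1}$, an open dense subset $\mathcal E$ of $U$, and a Borel set $\mathcal G\subset U$ with*

$$\lambda(\mathcal G)\ge(1-\delta)\lambda(U),$$

*such that, for every choice of the secondary parameters:*

*(i) if $\vartheta\in\mathcal E$, the model is explosive;*

*(ii) if $\vartheta\in\mathcal G$, the model is geometrically ergodic and $\int|\mathbf x|^K\pi(d\mathbf x)<\infty$.*

Thus the stationary slopes are nowhere dense in $U$, and the boundary of the stationarity region has positive volume, since it contains $\mathcal G$.

The form of the weights enters the proof only through Lemma A.1. The theorem therefore also holds for the threshold model that always uses the component with the largest value of $\mathbf a_j^T\mathbf x+b_j$.

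To describe the consequence for stationarity criteria, call a set of slopes *tame* if it is a countable union of sets whose boundaries have measure zero. The following sets are tame.

- Open sets, such as those defined by Theorem 3.2 of [21] or by a joint spectral radius being less than one.
- Countable unions of sets, each defined by finitely many polynomial or real analytic inequalities.
- The set of inputs accepted by a program that uses exact real arithmetic and comparisons, since each halting computation path defines a semialgebraic set.

**Corollary 3.2** *In the setting of Theorem 3.1, let $\mathcal C$ be tame. Then either $\lambda(\mathcal C\cap U)=0$, or $\mathcal C$ contains a ball of explosive slopes.*

So a tame condition that is sufficient for stationarity, even only up to a null set, misses almost all of $\mathcal G$. The condition that defines $\mathcal G$ in the proof is a bound on an infinite series, (A.5), and is not tame.

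## 4 Inference

One might try to establish stationarity from the data instead. Fix the initial state and the secondary parameters. A *sequential test* is a sequence of events $D_N$, where $D_N$ is determined by $X_1,\dots,X_N$. It declares the model stationary on $D=\bigcup_N D_N$. Tests with a fixed sample size are a special case.

**Corollary 4.1** *In the setting of Theorem 3.1, suppose that $\mathbb P_\vartheta(D)\le\alpha_0$ for every explosive $\vartheta\in U$. Then $\mathbb P_\vartheta(D)\le\alpha_0$ for every $\vartheta\in U$.*

For linear autoregressions, a test loses its power only as a root approaches the unit circle. Here it has no power above its level on a set of positive volume, although every model in that set is geometrically ergodic and the test may use as many observations as it likes.

## 5 The examples

The construction has four constants, chosen in this order:

- a large absolute constant $S\ge4^{34}$;
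- a number $r>1$ such that $\nu=40\log r$ satisfies $\nu(K+1)\le1/100$;
- a small $\eta>0$;
- a small $\epsilon_0>0$.

### 5.1 Amplitude and direction

For $\mathbf x=(x_1,x_2,x_3)^T$ define linear coordinates $\mathbf w=(w_0,w_1,w_2)^T$ by

$$x_1=r(w_0+\eta w_2),\qquad x_2=w_0,\qquad x_3=(w_0-\eta w_1)/r.$$

Reparametrise the slopes of a component by

$$\boldsymbol\theta^T\mathbf x=rx_1+r^2\eta(\gamma w_0+\alpha w_1+\beta w_2).$$

This is an affine bijection between $\boldsymbol\theta$ and $(\alpha,\beta,\gamma)$. Since $\boldsymbol\theta(3)=-r^3\alpha$, order two means $\alpha=0$. In the new coordinates, (1.1) becomes

$$\mathbf W_{t+1}=rM_{J_t}\mathbf W_t+\frac{\theta_{J_t,0}+\sigma_{J_t}\varepsilon_{t+1}}{r\eta}\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad M=\begin{pmatrix}1&0&\eta\\0&0&1\\\gamma&\alpha&\beta\end{pmatrix}.\tag{5.1}$$

When $w_0>0$, we call $w_0$ the *amplitude* and $z=(p,q)=(w_1,w_2)/w_0$ the *direction*. The matrix $rM$ multiplies the amplitude by $r(1+\eta q)$ and moves the direction by

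$$F(p,q)=\frac{(q,\ \alpha p+\beta q+\gamma)}{1+\eta q}.\tag{5.2}$$

We take $\eta$ so small that $r^{1/2}\le r(1+\eta q)\le r^2$ for $|q|\le2$, and that states with direction in $[-2,2]^2$ lie in the positive orthant.

### 5.2 Active components

Each *active* component is attached to a rectangular *cell* in the $(p,q)$ plane, of half-height $100/S$. The cells and base coefficients are as follows, where $u,v\in[-1,1]$.

| Type | Centre | Half-width | $\alpha p+\beta q+\gamma$ |
|---|---|---|---|
| steering | $(\bar p,l)$, $l=\pm1$ | $50/S^2$ | $\frac32S^2(p-\bar p)+(\frac34l-\frac12S)(q-l)$ |
| exit | $(1,0)$ | $50/S^2$ | $\frac32S^2(p-1)+(v-\frac32S)q+1$ |
| reset | $(0,1)$ | $100/S$ | $S(q-1)+u$ |

Here $\bar p$ runs over the numbers for which, with $i=1$ or $i=-1$, the difference $\bar p-i$ is a multiple of $100/S^2$ of modulus at most $85/S$.

The reset is component $m$, of order two. We use the subscripts "re" and "ex" for the reset and the exit. The map $F_{\rm re}$ does not depend on $p$, and takes its values on the *reset line*

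$$L:\quad q=\gamma_{\rm re}+(\beta_{\rm re}-\eta\gamma_{\rm re})p.\tag{5.3}$$

The *column* of a cell is the integer nearest the abscissa of its centre, and its *row* is the ordinate of its centre. Each column has at most $4S$ cells. The exit is the only cell in row $0$, and the reset is the only cell in column $0$.

### 5.3 Weights and remaining components

Let $h_1,h_2,\dots$ be the following linear forms: the coordinates $x_1,x_2,x_3$; the form $w_1-\zeta w_0$ for each vertical side $p=\zeta$ of a cell; and the form $w_2-\zeta w_0$ for each horizontal side $q=\zeta$. Their zero planes divide $\mathbb R^3$ into at most $m_0$ open chambers, where $m_0$ depends only on $S$. The cone over the interior of each cell is one chamber.

Assign one component to each chamber, with

$$\mathbf a_j^T\mathbf x=\sum_k\varsigma_{jk}h_k(\mathbf x),\tag{5.4}$$

where $\varsigma_{jk}$ is the sign of $h_k$ on chamber $j$. Each chamber that does not belong to a cell receives a *damping* component, defined by $\boldsymbol\theta_j^T\mathbf x=-|\mathbf x|_1/10$ on that chamber. This is linear because each chamber lies in an orthant. Any further components are *spare*, with $\mathbf a_j=\boldsymbol\theta_j=0$.

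Regard $u=\gamma_{\rm re}+S$ and $v=\beta_{\rm ex}+\frac32S$ as two of the coordinates of the slope space. Let $\mathcal U\subset\mathbb R^{6m-1}$ be the open set where $|u|,|v|<1$ and every other coordinate differs from its base value by less than $\epsilon_0$. The ball $U$ will be found inside $\mathcal U$.

### 5.4 How the examples work

At large amplitudes, the process grows while its direction stays in the cells, and decays once the direction leaves them. The reset flattens the plane of directions onto $L$, and the steering components stretch and move this line. If the line comes back through the exit exactly horizontal, the reset flattens it to a point. This can produce an attracting cycle of directions, and hence explosion.

An arbitrarily small change of $L$ creates such a cycle. However, the parameters for which some returning line is too nearly horizontal have small total volume. For the others, the stretching amplifies the noise until the direction is thrown out of the cells.

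## A Proofs of Theorems

Several ideas below come from elsewhere. The separation of amplitude and direction is used in [8]. Dense attracting cycles, and chaotic behaviour on a parameter set of positive measure, are the themes of Newhouse [18] and Jakobson [13]. The covering argument in Step 3 is in the spirit of the blenders of [3]. Step 4 uses fractional moments as in [1], and factorises a matrix product at its singular factors as in [11, 17]. Step 6 is a state dependent drift argument [12].

**Proof of Theorem 3.1:** Steps 1 and 2 collect one-step estimates. Step 3 shows that the explosive slopes contain an open dense subset of $\mathcal U$. Step 4 finds a set with at least half the volume of $\mathcal U$, and Steps 5 and 6 prove geometric ergodicity on it.

Unless called absolute, the positive constants $C,c$ may depend on the model, but not on the starting point. We use the norms

$$\|\mathbf x\|=\max\big(|x_1|,\tfrac23|x_2|,\tfrac49|x_3|\big),\qquad\|(p,q)\|_S=\max(S|p|,|q|).$$

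An *enlarged cell* is the open rectangle obtained by moving each side of a cell outward by $S^{-2}$. The *core* of a cell is the concentric closed rectangle of half-width $40/S^2$ and half-height $96/S$.

### Step 1: The weights

**Lemma A.1** *If $\epsilon_0$ is small, there are open cones $\Gamma_j$ such that the following hold throughout $\mathcal U$.*

*(a) $g_j(\mathbf x)\le Ce^{-c\|\mathbf x\|}$ for $\mathbf x\notin\Gamma_j$.*

*(b) For active $j$, $\Gamma_j$ is the cone over the enlarged cell. For spare $j$ it is empty. For damping $j$, we have $-0.11|\mathbf x|_1\le\boldsymbol\theta_j^T\mathbf x\le-0.09|\mathbf x|_1$ on $\Gamma_j$.*

*(c) The cone over the core of cell $j$ meets no $\Gamma_k$ with $k\ne j$.*

*Proof.* For damping $j$, take a small conical neighbourhood of the closed chamber with the origin removed. This gives (b) and (c).

At the base values (5.4), $\max_k\mathbf a_k^T\mathbf x=\sum_k|h_k(\mathbf x)|$. For $\mathbf x\ne0$, a component attains this maximum only on its closed chamber, and a spare component never attains it. So $\max_k\mathbf a_k^T\mathbf x-\mathbf a_j^T\mathbf x$ has a positive minimum on the part of the unit sphere outside $\Gamma_j$. This persists for small $\epsilon_0$ and gives (a). ■

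Call step $t$ *regular* if $\mathbb X_t\in\Gamma_{J_t}$ and $|\theta_{J_t,0}+\sigma_{J_t}\varepsilon_{t+1}|\le\|\mathbb X_t\|^{1/10}$. Given the past,

$$\mathbb P(\text{step }t\text{ is irregular})\le C\exp(-c\|\mathbb X_t\|^{1/5}).\tag{A.1}$$

On the active cones, the amplitude is comparable to $\|\mathbf x\|$. By (5.1), a regular active step multiplies the amplitude by a factor in $[r^{1/2},r^2]$, and the directions satisfy

$$z_{t+1}=F_{J_t}(z_t)+(0,\xi_t),\qquad|\xi_t|\le C\|\mathbb X_t\|^{-9/10}.\tag{A.2}$$

In particular $p_{t+1}=q_t/(1+\eta q_t)$. Consecutive regular active steps are therefore *chained*: the row of each cell is the column of the next.

### Step 2: The geometry

An invertible $F_j$ is projective, so it induces a map $G_j$ on lines. Give the line $q=s(p-p_0)$ the coordinates $(s,p_0)$, with the maximum norm. For $i=\pm1$, define a rectangle of points and two boxes of lines:

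$$\begin{aligned}Z_i&=\{|p-i|\le95/S,\ |q|\le2\},\\ B_i&=\{|s-S|\le3,\ |p_0-i|\le90/S\},\\ B_i^-&=\{|s-S|\le1,\ |p_0-i|\le80/S\}.\end{aligned}$$

The cores in column $i$ lie in $Z_i$. Put $I=[1-96/S,\,1+96/S]$.

We also describe a line by its normal $\mathbf n$, through $n_0+n_1p+n_2q=0$, and set $\langle\mathbf n\rangle=\max(|n_1|,S|n_2|)$. Let $M^*$ be the cofactor matrix of $M$, so that $M\mathbf y\times M\mathbf y'=M^*(\mathbf y\times\mathbf y')$. The image line has normal $\mathbf n'=M^*\mathbf n$, where

$$n_0'=\gamma n_1-\alpha n_0,\qquad n_1'=\beta n_1-\alpha n_2-\eta n_0',\qquad n_2'=-n_1.\tag{A.3}$$

**Lemma A.2** *If $S$ is large, and then $\eta,\epsilon_0$ are small, the following hold on the closure of $\mathcal U$. In (a), (b) and (e), $j$ is a steering cell in column $i$ and row $l$.*

*(a) On the enlarged cell, $\|F_jz-F_jz'\|_S\ge\frac S2\|z-z'\|_S$. Also, $F_j^{-1}$ maps $Z_l$ into the interior of the core of $j$.*

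*(b) $G_j^{-1}$ maps $B_l$ into $B_i$, with Lipschitz constant at most $3/4$.*

*(c) For each $\ell\in B_i^-$ and each $l=\pm1$, some steering cell $j$ in column $i$ and row $l$ has $G_j\ell\in B_l$. For at least one value of $l$ we can arrange $G_j\ell\in B_l^-$.*

*(d) $L\in B_1^-$. For $y\in I$, the preimage $\ell_y$ of the line $q=y$ under $F_{\rm ex}$ lies in $B_1$. It meets $q=0$ at a point $z_y$ interior to the core of the exit cell.*

*(e) If the line with normal $\mathbf n$ meets $[-2,2]^2$, then*

$$\langle M_j^*\mathbf n\rangle\ge\tfrac S2\langle\mathbf n\rangle,\qquad\max_{v=\pm1}|(M_{\rm ex}^*\mathbf n)_1|\ge\tfrac12\langle\mathbf n\rangle.$$

*Proof.* The claims concern finitely many smooth maps on compact sets, where in (e) we normalise $\langle\mathbf n\rangle=1$. It is enough to verify them with room to spare at $\eta=\epsilon_0=0$, uniformly in $u,v\in[-1,1]$. They then persist under $C^1$-small perturbations.

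(a) In the coordinates $(Sp,q)$, the linear part of $F_j$ is $(y_1,y_2)\mapsto(Sy_2,\frac32Sy_1+\beta y_2)$, with $|\beta|\le S/2+1$. Its inverse has norm at most $1.1/S$. A preimage of a point of $Z_l$ satisfies $|q-l|\le95/S$ and

$$|p-\bar p|\le\frac{2+95|\beta|/S}{3S^2/2}\le\frac{34}{S^2}.$$

(b) Substituting the equation of a line into (5.2) shows that $G_j(s,p_0)=(s',p_0')$, where

$$s'-S=\frac{3l}4-\frac{3S}{2s}(s-S),\qquad p_0'=l-\frac{3S^2}{2s'}\Big(p_0+\frac ls-\bar p\Big).\tag{A.4}$$

If $(s',p_0')\in B_l$, then $|s-S|\le\frac52+O(1/S)$ and $|p_0-\bar p|\le2/S$. Hence $|p_0-i|\le87/S$. The Jacobian of the inverse map is $\operatorname{diag}(-\frac23,0)+O(1/S)$.

(c) Since $|p_0+l/s-i|\le82/S$, some centre $\bar p$ lies within $50/S^2$ of $p_0+l/s$. Then (A.4) gives $|p_0'-l|\le76/S$ and $|s'-S|\le\frac94+O(1/S)$. If $l(s-S)\ge0$, the last bound improves to $\frac34+O(1/S)$.

(d) The line $L$ has coordinates $(S,\,1-u/S)$. The line $\ell_y$ has $s=S+\frac23v+O(1/S)$ and $p_0=1+2(y-1)/(3S^2)$.

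(e) Put $(y_1,y_2)=(n_1,Sn_2)$. A steering component sends this vector to $(\beta y_1-\frac32Sy_2,\,-Sy_1)$, and the inverse map again has norm at most $1.1/S$. For the exit, $n_1'=vy_1-\frac32S(y_1+y_2)$. Its largest modulus over $v=\pm1$ is $|y_1|+\frac32S|y_1+y_2|\ge\langle\mathbf n\rangle$. ■

For $k\ge0$, let $\Omega_k$ be the set of words $\omega=(j_1,\dots,j_k)$ of steering cells for which the *trip* $(\text{reset},j_1,\dots,j_k,\text{exit})$ is chained. Then $|\Omega_k|\le(4S)^k$. Write $F_\omega=F_{j_k}\circ\dots\circ F_{j_1}$, and define $G_\omega$ and $M_\omega$ in the same way.

### Step 3: Explosion on an open dense set

Let $\mathcal E_0\subset\mathcal U$ be the set of slopes admitting a periodic orbit $\bar z_{t+1}=F_{j_t}(\bar z_t)$ with two properties: each $\bar z_t$ is interior to the core of $j_t$, and the derivative over one period has spectral radius less than one. By the implicit function theorem, $\mathcal E_0$ is open.

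*Slopes in $\mathcal E_0$ are explosive.* Since the orbit is attracting, there are open neighbourhoods $O_t$ of $\bar z_t$, periodic in $t$ and contained in the cores, such that the closure of $F_{j_t}(O_t)$ lies in $O_{t+1}$. Start with direction in $O_0$ and amplitude greater than a large number $R$.

As long as the steps are regular, Lemma A.1(c) and (A.2) give $J_t=j_t$ and $z_t\in O_t$, with amplitude at least $Rr^{t/2}$. By (A.1), the probability of ever making an irregular step is at most

$$\sum_{t\ge0}C\exp\big(-c(Rr^{t/2})^{1/5}\big)\le\tfrac12.$$

So $\psi(\mathbf x)=\mathbb P_{\mathbf x}(|\mathbb X_t|\to\infty)$ is at least $1/2$ on a nonempty open set.

The density of $X_{t+1}$ given $\mathbb X_t$ is at least the smallest of the $m$ Gaussian densities. Hence $P^3$ has a density that is bounded below on compact subsets of $\mathbb R^3\times\mathbb R^3$, and $\psi$ is bounded away from zero on compact sets. By Lévy's zero–one law, $\psi(\mathbb X_t)\to0$ almost surely on the event that $|\mathbb X_t|\not\to\infty$. On that event some compact set is visited infinitely often, so the event is null.

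*The set $\mathcal E_0$ is dense.* Fix $\vartheta\in\mathcal U$ and $k\ge1$. Starting from $L\in B_1^-$, apply Lemma A.2(c) $k$ times. Stay in the boxes $B_l^-$ for the first $k-1$ steps, and choose row $1$ at the last. This gives $\omega\in\Omega_k$ for which each successive image of $L$ lies in the box $B_l$ of the row just used. In particular, $G_\omega L\in B_1$.

For $y\in I$, the point $F_\omega^{-1}(z_y)$ lies in $Z_1$ by Lemma A.2(a). Let $p(y)$ be its abscissa. For small $\eta$, the continuous map

$$y\mapsto\frac{p(y)}{1-\eta p(y)}$$

sends $I$ into its interior. It therefore has a fixed point $y$.

Set $L'=G_\omega^{-1}\ell_y$. This line contains $F_\omega^{-1}(z_y)$. By Lemma A.2(b), it is within $6(3/4)^k$ of $L$. Change $\beta_{\rm re}$ and $\gamma_{\rm re}$ so that the reset line becomes $L'$. By (5.3), the change tends to zero as $k\to\infty$.

After this change, $F_{\rm re}$ sends the whole line $q=y$ to the point of $L'$ with abscissa $y/(1+\eta y)=p(y)$. That point is $F_\omega^{-1}(z_y)$. Since $F_{\rm ex}(z_y)=(0,y)$, the map $\Phi=F_{\rm ex}\circ F_\omega\circ F_{\rm re}$ fixes $(0,y)$, and the corresponding orbit lies in the interiors of the cores.

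Finally, $\Phi$ maps a neighbourhood of $(0,y)$ into the line $q=y$, and is constant on that line. Its derivative at $(0,y)$ is therefore nilpotent, and for large $k$ the new slopes lie in $\mathcal E_0$.

### Step 4: A set of positive volume

Let $\Pi\mathbf w=(w_0,w_2)^T$. The middle column of $M_{\rm re}$ vanishes, so each $\omega\in\Omega_k$ has a $2\times2$ matrix $T_\omega$ with

$$\Pi M_{\rm ex}M_\omega M_{\rm re}=T_\omega\Pi.$$

The cross product of the other two columns of $M_{\rm re}$ is $\mathbf n_L=(-\gamma_{\rm re},\ \eta\gamma_{\rm re}-\beta_{\rm re},\ 1)^T$, which is a normal of $L$. Therefore

$$\tau_\omega:=\det T_\omega=-(M_{\rm ex}^*M_\omega^*\mathbf n_L)_1.$$

This is affine in each of $u$ and $v$ separately.

Put $\Delta(p,q)=(1,p,q)\,\mathbf n_L$ and $z_\omega=F_\omega^{-1}(1,0)$. Call $\omega\in\Omega_k$ *accessible* if $|\Delta(z_\omega)|\le7S^{-k/4}$. Define

$$\Psi=\sum_{k\ge0}\ \sum_{\omega\in\Omega_k\text{ accessible}}2^{k+2}|\tau_\omega|^{-9/10},\qquad\mathcal G_0=\{\vartheta\in\mathcal U:\Psi\le\tfrac12\}.\tag{A.5}$$

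**Lemma A.3** *If $S$ is large, then $\lambda(\mathcal G_0)\ge\frac12\lambda(\mathcal U)$.*

*Proof.* A nonzero affine function $\phi$ on a compact interval $I'$ satisfies

$$\int_{I'}|\phi|^{-9/10}\le20\,|I'|\,\big(\max_{I'}|\phi|\big)^{-9/10}.\tag{A.6}$$

To see this, rescale to $\phi(y)=1-ay$ on $[0,1]$, with $0\le a\le2$. The integral is at most $10$ if $a\le1$, and at most $\int_{-1}^1|y|^{-9/10}dy=20$ otherwise.

Fix all coordinates except $u,v$, and fix $\omega\in\Omega_k$. The point $z_\omega$ depends on neither $u$ nor $v$, and $\Delta(z_\omega)$ is affine in $u$ with slope of modulus at least $1/2$. The real values of $u$ that make $\omega$ accessible thus form an interval $I_\omega$ of length at most $28S^{-k/4}$.

At the midpoint $u_\omega$ of this interval, $L$ passes through $z_\omega$. Its successive images then pass through the orbit of $z_\omega$, which stays in the cores. Lemma A.2(e) does not involve the reset, so it applies even if $|u_\omega|>1$. Since $\langle\mathbf n_L\rangle\ge S$, it gives

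$$\max_{v=\pm1}|\tau_\omega(u_\omega,v)|\ge(S/2)^{k+1}.$$

Applying (A.6) first in $u$ and then in $v$, we obtain

$$\int_{-1}^1\int_{I_\omega}|\tau_\omega|^{-9/10}\,du\,dv\le800\,|I_\omega|\,(S/2)^{-9(k+1)/10}.$$

Summing over words gives, with an absolute constant $C_0$,

$$\int_{-1}^1\int_{-1}^1\Psi\,du\,dv\le C_0S^{-9/10}\sum_{k\ge0}\big(16S^{-3/20}\big)^k.$$

For large $S$ this is at most $1$. By Markov's inequality, $\Psi>1/2$ on at most half of the square. Fubini's theorem completes the proof. ■

### Step 5: Leaving the cells

Fix $\vartheta\in\mathcal G_0$ and start from $\|\mathbf x\|=R$. Put $n=\lceil20\log R\rceil$, and let $A$ be the event that steps $0,\dots,n-1$ are all regular and active.

**Lemma A.4** *For all sufficiently large $R$, $\mathbb P_{\mathbf x}(A)\le R^{-1/5}$.*

*Proof.* On $A$ we have $cR\le|\mathbf W_t|\le CR^{1+\nu}$ for $t<n$. The errors in (A.2) are then at most $\xi=R^{-0.85}$. Put $k_*=\lfloor3.4\log R/\log S\rfloor$, so that $\xi\le S^{-k/4}$ for $k\le k_*$.

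We use the following observation twice. Fix $3\le t_0<t_1$ and components $j_{t_0-3},\dots,j_{t_1-1}$, and condition on the past up to time $t_0-3$. Run (5.1) with these prescribed components and the actual noises. The result at time $t_1$ has the form

$$r^{t_1-t_0}M_{j_{t_1-1}}\cdots M_{j_{t_0}}\mathbf Y+\mathbf Y',\tag{A.7}$$

where $\mathbf Y$ and $\mathbf Y'$ are independent Gaussian vectors. The covariance of $\mathbf Y$ is at least $c$ times the identity, because three consecutive noises act on the lag vector through an invertible triangular matrix. On the event that the process uses the prescribed components, $\mathbf W_{t_1}$ equals (A.7). We split $A$ into two cases.

*Case (i): Among steps $3,\dots,n-2$, some $k_*$ consecutive steps are steering.* There are at most $Cn(4S)^{k_*}$ choices for the position of this run, its components, and the three preceding components. Each steering matrix has $|\det M_j|=\alpha_j\ge S^2$, so (A.7) has density at most $CS^{-2k_*}$. On $A$ it must lie in a ball of radius $CR^{1+\nu}$. Since $4/S\le S^{-33/34}$, this case has probability at most

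$$CnR^{3+3\nu}(4/S)^{k_*}\le CnR^{3\nu-0.3}=o(R^{-1/5}).$$

*Case (ii): There is no such run.* Because the steps are chained, an exit is always followed by a reset, and a reset is always preceded by an exit. Let $t_0$ and $t_1$ be the first and last reset steps in $[3,n-2]$. Then

$$t_1-t_0\ge n-2k_*-5\ge n/2,$$

and steps $t_0,\dots,t_1-1$ split into trips with words $\omega_1,\dots,\omega_N$, each of length less than $k_*$.

We claim that each of these words is accessible. Take one of them, $\omega$, of length $k$. Let $z^{(1)},\dots,z^{(k+1)}$ be the actual directions at its $k$ steering steps and at its exit step. Let $d_i$ be the $\|\cdot\|_S$ distance from $z^{(i)}$ to the corresponding point of the orbit of $z_\omega$. Then $d_{k+1}\le1$, and Lemma A.2(a) gives $\frac S2d_i\le d_{i+1}+\xi$. Hence

$$d_1\le(2/S)^k+\xi\le2S^{-k/4}.$$

The point $z^{(1)}$ follows a reset, so $|\Delta(z^{(1)})|\le\xi$. Since $\Delta$ is $3$-Lipschitz for $\|\cdot\|_S$, we get $|\Delta(z_\omega)|\le7S^{-k/4}$, as claimed.

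Now fix $t_0$, the three preceding components, and accessible words $\omega_1,\dots,\omega_N$. The image of (A.7) under $\Pi$ is

$$r^{t_1-t_0}T_{\omega_N}\cdots T_{\omega_1}\Pi\mathbf Y+\Pi\mathbf Y',$$

which has density at most $C\prod_i|\tau_{\omega_i}|^{-1}$. The probability that $A$ occurs with these choices is therefore at most

$$\min\Big(1,\ CR^{2+2\nu}\prod_i|\tau_{\omega_i}|^{-1}\Big)\le CR^2\prod_i|\tau_{\omega_i}|^{-9/10}.$$

The trips have total length at least $n/2$. Summing over all choices and using (A.5), we bound the probability of Case (ii) by

$$CnR^2\,2^{-n/2}\sum_{N\ge1}\Psi^N\le CnR^{-4}.\qquad■$$

### Step 6: Geometric ergodicity

Keep the notation of Step 5, and set

$$H=\min\{t\ge1:\|\mathbb X_t\|\le R^{9/10}\}\wedge2n.$$

Let $A'$ be the event that some step before time $H$ is irregular. By (A.1), $\mathbb P_{\mathbf x}(A')$ decays faster than any power of $R$.

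For large $R$, a regular damping step before time $H$ gives

$$-0.12|\mathbb X_t|_1\le X_{t+1}\le-0.08|\mathbb X_t|_1.$$

Since $|\mathbf x|_1\le4.75\|\mathbf x\|$, this implies $\|\mathbb X_{t+1}\|\le\frac23\|\mathbb X_t\|$. It also puts $\mathbb X_{t+1}$ outside the positive orthant, so the next step, if regular, is again damping.

Thus, off $A'$, the steps before $H$ consist of an active phase followed by a damping phase, either of which may be empty. This has two consequences:

- off $A'$, we have $\|\mathbb X_t\|\le CR^{1+2\nu}$ for all $t\le H$;
- off $A\cup A'$, we have $\|\mathbb X_H\|\le R^{9/10}$, because $CR^{1+\nu}(2/3)^n\le R^{9/10}$.

Let $f(\mathbf x)=1+\|\mathbf x\|^K$, $V(\mathbf x)=\|\mathbf x\|^{K+1}$ and $\kappa=e^{1/4000}$, so that $\kappa^{2n}\le CR^{0.01}$. Every moment of $\max_{t\le2n}\|\mathbb X_t\|$ is bounded by a power of $R$. By the Cauchy–Schwarz inequality, $A'$ therefore contributes $o(1)$ to the next expectation. Using Lemma A.4 and $\nu(K+1)\le1/100$, we obtain

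$$\begin{aligned}\mathbb E_{\mathbf x}\Big[\sum_{t<H}\kappa^tf(\mathbb X_t)+\kappa^HV(\mathbb X_H)\Big]&\le CR^{0.01}\big(nR^{K+0.02}+R^{0.9(K+1)}+R^{K+0.82}\big)+o(1)\\&\le V(\mathbf x)\end{aligned}\tag{A.8}$$

for all $\mathbf x$ outside a sufficiently large closed ball $Q$.

Let $H_Q=\min\{t\ge0:\mathbb X_t\in Q\}$. Apply (A.8) to successive blocks, by the strong Markov property, until a block ends in $Q$. This yields

$$\mathbb E_{\mathbf x}\sum_{t<H_Q}\kappa^tf(\mathbb X_t)\le V(\mathbf x),\qquad\mathbf x\notin Q.$$

In particular, $\mathbb E_{\mathbf x}\kappa^{H_Q}\le\kappa V(\mathbf x)$ there. So the function

$$\widetilde V(\mathbf x)=\mathbb E_{\mathbf x}\sum_{t=0}^{H_Q}\kappa^tf(\mathbb X_t)$$

satisfies $f\le\widetilde V\le C(1+V)$. Off $Q$ we have $\widetilde V=f+\kappa P\widetilde V$, and on $Q$ the function $P\widetilde V$ is bounded. Therefore

$$P\widetilde V\le\kappa^{-1}\widetilde V+C\mathbf 1_Q.$$

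The lower bound on the density of $P^3$ from Step 3 shows that the chain is $\lambda$-irreducible and aperiodic, and that $Q$ is a small set. For such a chain, this drift inequality implies that there are a stationary distribution $\pi$ with $\pi(\widetilde V)<\infty$, and $\rho<1$, such that

$$\|P^t(\mathbf x,\cdot)-\pi\|_{TV}\le C\widetilde V(\mathbf x)\rho^t$$

for all $\mathbf x$ and $t$ [16, Theorems 14.3.7 and 15.0.1]. Since $\widetilde V\ge f$, conclusion (ii) holds on $\mathcal G_0$.

The sets $\mathcal U$, $\mathcal E_0$ and $\mathcal G_0$ do not depend on the secondary parameters. By Lemma A.3 and Lebesgue's density theorem, some open ball $U\subset\mathcal U$ has $\lambda(\mathcal G_0\cap U)\ge(1-\delta)\lambda(U)$. Taking $\mathcal E=\mathcal E_0\cap U$ and $\mathcal G=\mathcal G_0\cap U$ proves the theorem. ■

**Proof of Corollary 3.2:** If $\lambda(\mathcal C\cap U)>0$, then one of the countably many pieces of $\mathcal C$ meets $U$ in positive measure. Its boundary is null, so its interior meets $U$. That interior then meets the open dense set $\mathcal E$, and the intersection contains a ball. ■

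**Proof of Corollary 4.1:** The joint density of $X_1,\dots,X_N$ is continuous in $\vartheta$. By Scheffé's lemma, so is $\mathbb P_\vartheta(D_1\cup\dots\cup D_N)$. This probability is at most $\alpha_0$ on the dense set $\mathcal E$, and hence on all of $U$. Now let $N\to\infty$. ■
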